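# Nondegenerate Linear Programs in Four Variables Can Require Exponentially Long Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

In presenting his dual version of Tardos's algorithm, Orlin asked whether linear programs keep acquiring new facial structures as the entries of the constraint matrix become exponentially long. We show that they do, even for bounded nondegenerate programs with any fixed number $d\ge 4$ of variables. There are facial structures with $m$ constraints such that every system $Ax\ge b$ realizing them, with $A$ integral and $b$ real, has $\log A_{max}\ge 2^{\Omega(m)}$. The exponent is optimal up to a constant factor. New structures appear between $L$ and $L^{O(1)}$ bits for every $L$ from $m$ up to $2^{\Omega(m)}$. We also prove that recognizing the combinatorial types of simple, or of simplicial, $d$-polytopes is complete for the existential theory of the reals for every fixed $d\ge 4$.

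**Subject Classification:** Linear programming: theory. Polyhedra: realizability and computational complexity.

## Introduction

The algorithm of Tardos [1986] and its dual version (Orlin [1986]) solve a linear program in a number of steps that depends only on the constraint matrix $A$. Both rest on the fact that the right hand side and the costs can be replaced by short approximations. Frank and Tardos [1987] showed that a single short right hand side can even preserve all of the feasible bases. Dadush, Natura and Végh [2020] give a modern treatment of this framework.

No such rounding is known for $A$ itself. Let $A_{max}$ denote the largest absolute value of an entry of $A$. Orlin identified the underlying geometric issue: does the facial structure continue to become more complex as $\log A_{max}$ grows exponentially?

With three variables it does not. Steinitz's theorem characterizes the facial structures, and a linear number of bits suffices for all of them (Ribó Mor, Rote and Schulz [2011]). In higher dimensions two kinds of results are known.

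* **Degenerate polytopes.** Richter-Gebert [1996] constructed 4-polytopes that need exponentially many bits. He also proved that recognizing the face lattices of 4-polytopes is complete for $\exists\mathbb R$, the class of problems reducible in polynomial time to the solvability of real polynomial inequalities. His polytopes are neither simple nor simplicial, and their degeneracies carry the encoding.
* **Growing dimension.** Mnëv [1988] and Goodman, Pollack and Sturmfels [1990] proved hardness and exponential lower bounds for planar configurations in general position. These results carry over to simplicial polytopes (see Adiprasito and Padrol [2017]), but the dimension then grows with the configuration.

Padrol, Philippe and Santos [2022] give a recent summary of the hardness results. As far as we know, the nondegenerate case has remained open in every fixed dimension $d\ge4$, both for the number of bits and for recognition. This is the case that one obtains from any bounded linear program by perturbation.

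Here we settle both questions. Fix $d\ge 4$, and consider bounded nondegenerate programs with $m$ constraints. Theorem 1 shows that the worst case number of bits required in $A$ is $2^{\Theta(m)}$, even if $b$ may be any real vector, and that new structures appear throughout the range below this bound. Theorem 2 shows that recognition is $\exists\mathbb R$-complete. By polarity, both theorems also apply to the vertex coordinates and boundary complexes of simplicial polytopes.

The main idea is that two adjacent facets of a simple 4-polytope determine two triangulations of one planar point set. The first triangulation holds a drawing. Tiny triangles of the second force prescribed angles of that drawing to be less than $\pi$, and this is enough to straighten curves.

Several ingredients come from earlier work. Repeated squaring is the device of Goodman, Pollack and Sturmfels [1990]; Kratochvíl and Matoušek [1994] proved the corresponding bound for segments. Schaefer [2010] extracted straight segments from convex sets. Simultaneous straight-line drawing of many graphs was shown to be $\exists\mathbb R$-complete by Cardinal and Kusters [2015], and for a large fixed number of graphs by Schaefer [2021]. Dimension four requires us to manage with two triangulations, both of them regular.

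## 1. The Problem and the Construction

Consider the system

$$Ax\ge b, \tag{1}$$

where $A$ is an $m\times d$ matrix. The dimension $d$ is fixed, and all constants may depend on it. We call (1) *nondegenerate* if its feasible region is nonempty and bounded, exactly $d$ constraints are tight at each vertex, and each constraint is tight at some vertex. The region is then a simple polytope with $m$ facets.

The *type* $\Sigma$ of a nondegenerate system is the family of the sets of constraints tight at its vertices. We say that the system *realizes* $\Sigma$. We let $\mathrm{size}(\Sigma)$ be the least value of $\log_2(A_{max}+1)$ over all realizations with $A$ integral and $b$ real.

Every type is a nonempty family of $d$-sets covering $[1..m]$ in which each $(d-1)$-subset of a member lies in exactly two members. We call any such family *closed*.

**FACT 1.** Let $\Sigma$ be closed.

(i) System (1) realizes $\Sigma$ if and only if, for each $B\in\Sigma$, the row submatrix $A_B$ is invertible and $A_iA_B^{-1}b_B>b_i$ for all $i\notin B$.

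(ii) If in a realization $A$ is integral with entries of $L$ bits, then $b$ may be replaced by an integral vector with entries of $O(m(L+\log m))$ bits.

(iii) If $\Sigma$ is realizable, then it has an integral realization with entries of $2^{O(m)}$ bits.

PROOF. The condition in (i) is clearly necessary. If it holds, then each member is a nondegenerate vertex. By closedness, every edge at such a vertex ends at another one. The graph of a polyhedron is connected, so there are no further vertices and no unbounded edges.

For fixed $A$, the condition consists of strict homogeneous linear inequalities in $b$ with coefficients of $O(L)$ bits. Cramer's rule gives (ii).

For (iii), fix the signs of the $d\times d$ and $(d+1)\times(d+1)$ determinants occurring in the condition. We use the following theorem of Basu, Pollack and Roy [1996]. A solvable system of strict polynomial inequalities of degree at most $D\ge2$ in $k$ variables, with integral coefficients of $\tau$ bits, has a rational solution of $\tau D^{O(k)}$ bits. Here $k=m(d+1)$, and $D$ and $\tau$ are constant. □

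All planar triangulations below triangulate a convex polygon having no straight angles. A triangulation of points $p_i$ is *regular* if it is the projection of the lower convex hull of points $(p_i,g_i)$ for some heights $g_i$. To *insert* a point is to join it to the corners of the one or two triangles containing it. Insertion into the interior of a triangle is called *stacking*. The next fact is standard; see De Loera, Rambau and Santos [2010].

**FACT 2.** A triangulation without interior vertices is regular. Regularity is preserved by the insertion of an interior point, and by sufficiently small perturbations of the points and heights.

Given points $p_i\in\mathbb R^2$ with two sets of heights $g_i$ and $r_i$, consider the cone

$$\begin{aligned}\eta+p_i\xi&\le \mu g_i+\lambda r_i &&\text{(constraint } i),\\ \lambda&\ge0 &&\text{(constraint }\alpha),\\ \mu&\ge 0&&\text{(constraint }\beta),\end{aligned}\tag{2}$$

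where $\xi\in\mathbb R^2$. If the $p_i$ are not collinear, this is a pointed five-dimensional cone. A bounded cross-section of it has the form (1) with $d=4$.

Let $T$ and $T'$ be abstract oriented triangulated disks with the same vertices and the same oriented boundary cycle. A family $\Sigma$ of 4-sets *carries* $(T,T')$ if its members containing $\alpha$ or $\beta$ are exactly

* $\{\alpha\}\cup t$ for the triangles $t$ of $T$;
* $\{\beta\}\cup t$ for the triangles $t$ of $T'$;
* $\{\alpha,\beta\}\cup e$ for the boundary edges $e$.

We allow $\Sigma$ to have additional indices that occur in none of these members.

Let $u$ and $w$ be $T$-neighbors of an interior vertex $v$. The counterclockwise angle from $vu$ to $vw$ is *certified* if $v$ has $T$-neighbors $y$ and $y'$ such that

(a) $y,u,w,y'$ occur in this counterclockwise order around $v$ in $T$; and

(b) $T'$ contains a counterclockwise 3-cycle $(y,y',z)$ that either encloses $v$ or has $z=v$.

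Finally, consider finitely many directed simple arcs, of which any two are disjoint or cross once, and no three meet. A *straightening* is a family of directed segments, one for each arc, with the same crossings. The crossings must have the same signs (right to left, or left to right) and the same order along each arc.

We will thicken each arc to a narrow *band* with two sides and two ends. Two bands meet only in a small quadrilateral around a crossing. These quadrilaterals are pairwise disjoint and avoid the ends.

We now state the construction. The lemmas that follow justify its steps.

**CONSTRUCTION I.** The input is an integer $K\ge2$.

**STEP 1.** Draw $O(K)$ segments such that every rational straightening of them requires $\Omega(2^K)$ bits.

**STEP 2.** Thicken the segments to strictly convex polygonal bands whose boundaries are cycles of a regular triangulation with $O(K)$ vertices.

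**STEP 3.** Add two points for each interior angle of each band. Obtain regular triangulations $T$ and $T'$ that certify all of these angles.

**STEP 4.** Let $g$ and $r$ be heights inducing $T$ and $T'$. Perturb the points and heights generically, and let $\Sigma_K$ be the type of a bounded cross-section of (2).

The extreme rays of (2) with $\lambda=0<\mu$ are the lower facets for the heights $g$. Those with $\mu=0<\lambda$ are the lower facets for $r$. Those with $\lambda=\mu=0$ are the edges of the convex hull of the $p_i$. Thus $\Sigma_K$ carries $(T,T')$.

The first two lemmas show that every realization of such a type, however far it is from the one we constructed, yields a straightening.

**LEMMA 1.** Suppose that $\Sigma$ carries $(T,T')$ and is realized by (1). Then there are points $p_i$ on which both $T$ and $T'$ are drawn, with their given orientations, as straight-line triangulations of a convex polygon. If $A$ and $b$ are integral with entries of $L$ bits, then the $p_i$ are rational with $O(L)$ bits.

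PROOF. Let $\ell_i(x,x_0)=A_ix-b_ix_0$. The inequalities $\ell_i\ge0$ define the cone over the feasible region. The subspace $W=\{\ell_\alpha=\ell_\beta=0\}$ has dimension three.

Let $w\in W$ be the sum of generators of three distinct extreme rays lying in $W$. No index other than $\alpha$ and $\beta$ is tight on all three, since a vertex of a cycle lies on only two of its edges. Hence $\ell_i(w)>0$ for all $i\ne\alpha,\beta$. Extend $w$ to a basis $w,w',w''$ of $W$, and let

$$p_i=\big(\ell_i(w'),\ \ell_i(w'')\big)/\ell_i(w).$$

For integral data, the basis can be chosen with $O(L)$ bits.

Use $\lambda=\ell_\alpha$ and $\mu=\ell_\beta$ as two coordinates of $\mathbb R^5$, and take the others along $-w,-w',-w''$. After division of each $\ell_i$ by $\ell_i(w)$, the cone has the form (2). Therefore $T$ and $T'$ are the projections of two lower convex hulls over the points $p_i$. They have the same boundary, so one reflection, if needed, corrects both orientations. □

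**LEMMA 2.** In the setting of Lemma 1, suppose that the boundaries of the bands of a family of arcs are cycles of $T$. Suppose that every interior angle of a band at an interior vertex of $T$ is certified. Then the arcs have a straightening whose endpoints are among the $p_i$.

PROOF. Consider a certified angle in the drawing of Lemma 1. By (b), $v$ lies strictly to the left of the directed line $yy'$. So the counterclockwise angle from $vy$ to $vy'$ is less than $\pi$. By (a), the same holds for the angle from $vu$ to $vw$. An angle of a band at a boundary vertex of $T$ is part of an angle of a convex polygon. Thus each band is drawn as a simple polygon without reflex angles, and so is convex.

In each band draw the segment from a vertex of its initial end to a vertex of its final end. The drawing is an orientation-preserving homeomorphism, so we may regard these segments as arcs running through the original bands. Two of them therefore meet exactly when the original arcs cross. They cannot overlap, because the ends avoid the other bands. Hence they cross once, with the original sign.

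A segment meets any other band in at most one interval, by convexity. Within its own band, the crossing quadrilaterals are disjoint and each separates the two ends. So the crossings occur in the original order. □

We next describe Step 1. Draw two long horizontal segments at heights 0 and 1, directed to the right, and call them *rails* 0 and 1. For $k\in[0..K]$, let *box* $k$ be the interval of length $1/2$ centered at abscissa $k$ on rail $k\bmod 2$.

A *triple* is a strictly monotone sequence $u=(u_1,u_2,u_3)$ of points on a rail. Its *ratio* is

$$\rho(u)=(u_3-u_2)/(u_2-u_1).$$

For $k\ge1$, box $k$ contains four triples $x,x',u,u'$ in the order

$$x_1',\ x_1,\ u_1,\ u_2,\ u_1',\ u_2',\ x_2,\ x_3,\ x_2',\ x_3',\ u_3,\ u_3'. \tag{3}$$

This order runs from left to right if $k$ is even, and from right to left if $k$ is odd. In box $K$ we omit $u$ and $u'$.

Box 0 contains triples $u,u'$ and their mirror images $\bar u,\bar u'$ in the vertical axis. From left to right their order is

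$$\bar u_3',\ \bar u_3,\ u_1,\ u_2,\ u_1',\ u_2',\ \bar u_2',\ \bar u_1',\ \bar u_2,\ \bar u_1,\ u_3,\ u_3'. \tag{4}$$

For $k<K$ and $i=1,2,3$, join $u_i$ in box $k$ to $x_i$ in box $k+1$, and join $u_i'$ to $x_i'$. Prolong these *connectors* slightly beyond the rails and direct them upward.

Choose the positions box by box so that joined triples satisfy

$$\rho(x)>\rho(u),\qquad \rho(x')>\rho(u'). \tag{5}$$

To do so, first make $|x_2'-x_1'|$ small relative to $|x_3'-x_2'|$. Then make $|x_2-x_1|$ small relative to $|x_3-x_2|$.

Finally add the mirror images of all connectors, and perturb into general position. There are $12K+2$ segments, and each vertical slab of unit width meets $O(1)$ of them.

**LEMMA 3.** If a straightening of these segments has rational endpoints of $L$ bits, then $L=\Omega(2^K)$.

PROOF. Each connector crosses rail 0 and then rail 1, both from right to left. Its part between the rails therefore lies in the wedge or strip that is to the left of the line of rail 0 and to the right of the line of rail 1. This part avoids the apex, if there is one.

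In the case of a wedge, send to infinity a line that touches the wedge only at its apex. After a projective map with coefficients of $O(L)$ bits, the rails are thus parallel and equally directed. The orders (3) and (4) still hold, as do the orders of the crossings between the rails.

Consider joined triples $u$ and $x$. They run in opposite directions, so their three connectors cross pairwise between the rails. Starting from $u_2$, the middle connector meets the first and the third at the following fractions of its way to $x_2$:

$$\frac{|u_2-u_1|}{|u_2-u_1|+|x_2-x_1|}\qquad\text{and}\qquad\frac{|u_3-u_2|}{|u_3-u_2|+|x_3-x_2|}.$$

The second fraction is the smaller exactly when $\rho(x)>\rho(u)$. Hence (5) holds in every straightening.

Suppose that $\rho(x)$ and $\rho(x')$ both exceed $R>0$ in some box $k\in[1..K-1]$. By (3),

$$|x_3'-x_2'|>R|x_2'-x_1'|>R|x_3-x_2|>R^2|x_2-x_1|.$$

Using (3) again, both $\rho(u)$ and $\rho(u')$ exceed $R+R^2$ in that box.

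In box 0, compare the intervals $[u_1,u_2']$ and $[\bar u_2',\bar u_1]$. If the second is at least as long as the first, then (4) gives $\rho(u)>1$ and $\rho(u')>1$. Otherwise the same holds for $\bar u$ and $\bar u'$, and we argue with the mirrored half.

By induction, the ratios of $u$ and $u'$ in box $k\ge1$ exceed $2^{2^{k-1}}$. These ratios are rational numbers of $O(L)$ bits. Taking $k=K-1$ proves the lemma. □

**LEMMA 4.** Step 2 can be carried out.

PROOF. Thicken the segments to thin rectangles. Enclose them in a strictly convex polygon that has two vertices on each of $O(K)$ consecutive integral vertical lines. Triangulate the polygon by the vertical chords and one diagonal in each slab. By Fact 2 this triangulation is regular.

Treat the edges of the rectangles one at a time. Insert the two endpoints of the edge, and then insert in order the points at which it crosses existing edges. It thereby becomes a union of edges of the triangulation.

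This operation multiplies by at most a constant the number of triangles in each closed slab that the edge meets, and it changes no other slab. Each slab meets $O(1)$ edges of rectangles. So the result is a regular triangulation with $O(K)$ vertices.

Replace each edge of each rectangle by a circular arc of very large radius that has the same endpoints and bulges outward. Move each vertex lying on one such edge to the corresponding arc. Move each vertex at a crossing of two edges to the crossing of the two arcs. The perturbation can be arbitrarily small, so regularity persists. Every band is now strictly convex. □

**LEMMA 5.** Let $k$ angles, each less than $\pi$, be specified at interior vertices of a regular triangulation $T_0$. After adding $2k$ points, there are regular triangulations $T$ and $T'$ of the enlarged point set that certify all $k$ angles. Moreover, $T$ arises from $T_0$ by stacking.

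PROOF. Start with $T=T'=T_0$ and treat the angles in turn. For the angle from $vu$ to $vw$, choose a generic direction $q'$ such that $-q'$, $vu$, $vw$, $q'$ occur in counterclockwise order. Obtain $q$ by turning $-q'$ counterclockwise, so slightly that it passes no direction from $v$ to another point.

Stack $y=v+\varepsilon q$ in both triangulations. Then let $y'=v+\varepsilon' q'$, where $0<\varepsilon'\ll\varepsilon\ll1$, and stack $y'$ in $T$. This establishes (a).

In $T'$, move the vertex at $v$ to the position $y'$ and rename it $y'$. By Fact 2, $T'$ remains regular. The point $v$ lies in direction $-q'$ from $y'$. It is therefore interior to the triangle at $y'$ that is immediately clockwise from the edge $y'y$. Stack $v$ in this triangle. The boundary of the triangle establishes (b).

Later steps delete no edge of $T$, so (a) persists. They never move or rename $y$ or $y'$. They may replace the third vertex of the cycle by an arbitrarily close point, and the cycle then still encloses $v$. So (b) persists as well. □

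**THEOREM 1.** Fix $d\ge4$. There are constants $c,C>0$ such that the following hold for all sufficiently large $m$.

(i) The maximum of $\mathrm{size}(\Sigma)$ over the types of nondegenerate systems with $m$ constraints and $d$ variables lies between $2^{cm}$ and $2^{Cm}$.

(ii) For every $L$ with $m\le L\le 2^{cm}$, some such type satisfies $L<\mathrm{size}(\Sigma)\le L^C$.

PROOF. By Lemmas 4 and 5, $\Sigma_K$ has $O(K)$ constraints. By Fact 1(iii), it has an integral realization with $L'=2^{O(K)}$ bits. We first adjust the number of constraints and the dimension.

In Step 3, the last vertex treated has degree three in $T'$ and larger degree in $T$. Thus some triangle $t$ of $T$ is not in $T'$. The second member of $\Sigma_K$ containing $t$ then contains neither $\alpha$ nor $\beta$.

Let $s_1,\dots,s_4$ be the slacks of the constraints in this member. Choose a power of two $\delta\ge 2^{-O(L')}$ such that $s_1+\dots+s_4>2\delta$ at every other vertex. For $k=1,2,\dots$ add the constraint

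$$s_1+k(s_2+s_3+s_4)\ge(2-2^{1-k})\delta .$$

Each of these cuts off exactly one vertex, namely the current endpoint of the edge $s_2=s_3=s_4=0$. The system stays nondegenerate, and its type still carries $(T,T')$.

Now take the product with the cube $[0,1]^{d-4}$. Whenever $m$ exceeds a suitable constant multiple of $K$, we obtain in this way a type $\Sigma$ with $m$ constraints and $d$ variables such that

$$\mathrm{size}(\Sigma)\le 2^{O(K)}+O(m). \tag{6}$$

Conversely, consider a realization of $\Sigma$ with integral $A$. Make $b$ integral by Fact 1(ii). Restrict to the four-dimensional face on which the $d-4$ lower bounds of the cube are tight. This increases the number of bits by at most a constant factor. Lemmas 1, 2 and 3 now give

$$m\,(\mathrm{size}(\Sigma)+\log m)=\Omega(2^K). \tag{7}$$

For (ii), take $K=\lceil4\log_2L\rceil$ in (6) and (7). This choice is allowed if $c$ is small enough. The lower bound in (i) is the case $L=2^{cm}$, and the upper bound is Fact 1(iii). □

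## 2. The Recognition Problem and the Reduction

The *recognition problem* in dimension $d$ asks whether a given family of $d$-sets is the type of a nondegenerate system. Equivalently, it asks whether the family is the list of facets of a simplicial $d$-polytope.

A *simple pseudoline arrangement* is a family of simple arcs across a disk, of which every two cross exactly once and no three meet. It is *stretchable* if it is isomorphic to an arrangement of lines, or equivalently if it has a straightening.

**FACT 3.** (Mnëv [1988], Shor [1991].) Deciding whether a simple pseudoline arrangement is stretchable is $\exists\mathbb R$-complete.

Construction I does not yet give a reduction, because the members of $\Sigma_K$ that contain neither $\alpha$ nor $\beta$ depend on the geometry. A reduction must write down every member without knowing a straightening. We therefore create the certificates by cuts whose effect can be predicted.

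To *cut* a subfamily $R\subseteq\Sigma$ by a new index $y$ is to delete $R$, and to add $\{y\}\cup t$ for each 3-set $t$ that lies in exactly one member of $R$. This is how a type changes when we add a constraint that the vertices in $R$ violate and that all other vertices satisfy strictly.

**CONSTRUCTION II.** The input is a simple arrangement of at least two pseudolines.

**STEP 1.** Thicken the pseudolines to bands whose ends lie on the boundary of the disk. Call the sides of the bands *walls*. The walls and the boundary form a plane graph. Its interior vertices are called *crossings*.

Subdivide each edge of a wall by a *midpoint*. Put a *center* in each cell, and join it to all vertices on the boundary of that cell. Let $T_0$ be the resulting triangulated disk. Let $\Sigma$ be the family that carries $(T_0,T_0)$ and has no other members.

**STEP 2.** Each crossing $v$ has neighbors $w_1,z_1,w_2,z_2,w_3,z_3,w_4,z_4$ in counterclockwise order, where the $w_i$ are midpoints and the $z_i$ are centers. Number them so that the two band angles at $v$ run from $w_1$ to $w_3$ and from $w_2$ to $w_4$.

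At each crossing make the following four cuts, in the order listed. Only members containing $v$ are cut, and $v$ is omitted from the notation.

| New index | Members cut |
|---|---|
| $y_1$ | $\{\alpha,z_4,w_1\}$; those containing $\beta$ and one of $z_4,z_1$ |
| $y_3$ | $\{\alpha,w_3,z_3\}$; those containing $\beta$ and one of $z_2,z_3$; $\{\beta,y_1,w_2\}$ |
| $y_2$ | $\{\alpha,z_1,w_2\}$; those containing $w_2$ but not $\alpha$; $\{\beta,y_1,y_3\}$ |
| $y_4$ | $\{\alpha,w_4,z_4\}$; those containing $w_4$ but not $\alpha$; $\{\beta,y_2,y_3\}$ |

The *cluster* of $v$ is $\{v,y_1,y_2,y_3,y_4\}$. The cluster of a boundary vertex consists of that vertex alone.

**STEP 3.** Each midpoint $w$ has $T_0$-neighbors $v,z,v',z'$ in counterclockwise order, where $z,z'$ are centers and the band angle runs from $v$ to $v'$. At each midpoint make two cuts among the members containing $w$.

First cut by $y$:

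* the member containing $\alpha$ whose triangle lies immediately clockwise from $wv$;
* all members that meet the cluster of $v$ and do not contain $\alpha$.

Then cut by $y'$:

* the member containing $\alpha$ whose triangle lies immediately counterclockwise from $wv'$;
* all members that meet the cluster of $v'$ and do not contain $\alpha$;
* $\{\beta,w,y,z\}$.

**STEP 4.** Output $\Sigma$.

The construction takes polynomial time. Each new member consists of a new index and three indices of a deleted member. It follows that no member ever meets two clusters or contains two midpoints. Thus the cuts at different crossings do not interact, and neither do the cuts at different midpoints.

**LEMMA 6.** If $\Sigma$ is realizable, then the arrangement is stretchable.

PROOF. We follow the pair $(T,T')$ carried by $\Sigma$. In $T$, each cut stacks the new index in one triangle, just outside the relevant band angle. Thus (a) holds for the pairs $(y_1,y_3)$ and $(y_2,y_4)$ at a crossing, and for $(y,y')$ at a midpoint.

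In $T'$, each cut removes a proper fan of consecutive triangles at the vertex being treated, and joins the new index to the boundary of the fan. After the four successive cuts at a crossing $v$, its $T'$-neighbors in counterclockwise order are

$$(y_1,w_2,z_2,w_3,z_3,w_4),\quad (y_1,y_3,w_4),\quad (y_1,y_2,y_3,w_4),\quad (y_1,y_2,y_4).$$

So the cycle $(y_1,y_3,w_4)$ encloses $v$, and $(y_2,y_4,v)$ is a triangle. Both are counterclockwise.

Before Step 3, the $T'$-neighbors of a midpoint $w$ are, in order, $z'$, some indices of the cluster of $v$, then $z$, and some indices of the cluster of $v'$. After its two cuts they are $(y,y',z')$. So $(y,y',w)$ is a counterclockwise triangle.

Step 3 leaves the triangle $(y_2,y_4,v)$ unchanged. At the midpoint $w_4$, one of the two new indices takes over all triangles that meet the cluster of $v$. This index replaces $w_4$ in the cycle $(y_1,y_3,w_4)$, which still encloses $v$.

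Hence every band angle at an interior vertex is certified, and Lemma 2 gives a straightening. □

**LEMMA 7.** If the arrangement is stretchable, then $\Sigma$ is realizable.

PROOF. We realize the steps in order by systems of the form (2).

*Step 1.* Take a realization by lines, with the given orientation, in a disk containing all of their intersections. Let the walls be nearby parallel lines. Replace the disk by the convex hull of the endpoints of the walls, and draw $T_0$ with straight edges.

Let $\varphi$ be the sum of the distances to the lines of the walls. Assign height $\varphi-t$ to the centers, $\varphi-t^2$ to the midpoints, and $\varphi$ to the other vertices. For small $t>0$ these heights induce $T_0$. Use them as both $g$ and $r$.

With $t$ fixed, bend the walls very slightly outward, as in Lemma 4. All band angles are now less than $\pi$, and (2) realizes the family of Step 1.

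*The form of a cut.* Normalize $\lambda+\mu=1$. For an interior vertex $v$, let $F_v$ be the facet of constraint $v$, written in the coordinates $(\xi,\lambda)$. It is a bounded 3-polytope. Call its faces $\lambda=0$ and $\lambda=1$ the *top* and the *bottom*. They belong to $\alpha$ and $\beta$ respectively.

Initially $F_v$ is a prism over a polygon. The polygon has one side for each neighbor $u$, with outer normal $p_u-p_v$. Its corners are the gradients of the lifted triangles at $v$.

Let $f(\xi,\lambda)$ be any affine function. Add the constraint whose slack is the slack of $v$ minus $\varepsilon f$. This constraint has the form required in (2). Suppose that $f$ vanishes at no vertex of $F_v$ and that $\varepsilon>0$ is small. Then the constraint cuts off exactly the vertices of $F_v$ at which $f>0$. The facet becomes $F_v\cap\{f\le0\}$, which does not depend on $\varepsilon$.

The cuts come in pairs, one pair for each band angle. Let the angle run from $vu$ to $vu'$, and choose a point $o$ interior to the current bottom.

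For the first cut, take the plane through $o$ and the top edge belonging to $u$. Orient its function $f$ so that $f\le0$ on the top. Then tilt the plane slightly about $o$, so that it cuts off just the endpoint of that edge named in the construction. For the second cut, do the same with $u'$ and the same point $o$.

Each cut then removes the correct top vertex. We must check the other vertices. A sufficiently small tilt preserves every nonzero sign.

On the bottom, the two cuts are lines through $o$ with outer normals $q$ and $q'$ close to $p_u-p_v$ and $p_{u'}-p_v$. The counterclockwise angle from $q$ to $q'$ is less than $\pi$. Therefore:

(∗) Of the two bottom vertices created by the first cut, the second cut removes exactly one. It is the one reached from $o$ in the direction of $q$ turned counterclockwise by $\pi/2$.

*Step 2.* Consider a crossing $v$. As $t$ and the bending tend to zero, its octagon tends to the parallelogram of the gradients of $\varphi$ on the four cells at $v$.

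After an orientation-preserving affine change of $\xi$, we may thus assume that the octagon is as close as we wish to $[-1,1]^2$. The sides $w_1,w_2,w_3,w_4$ are near $\xi_1=1$, $\xi_2=1$, $\xi_1=-1$, $\xi_2=-1$. The sides $z_i$ are near the corners.

For the first pair of cuts, put $o$ at $\xi=(0,1/2)$.

For $y_1$ we have $f\approx\xi_1-1+\lambda$. The cut removes the bottom vertices on $z_4$ and $z_1$, and keeps the other four. The new vertices off the top are

$$\{y_1,w_4,z_4\},\ \{y_1,w_1,z_1\},\ \{y_1,z_1,w_2\},\ \{\beta,y_1,w_2\},\ \{\beta,y_1,w_4\}.$$

For $y_3$ we have $f\approx-\xi_1-1+\lambda$. The cut removes the bottom vertices on $z_2$ and $z_3$. It keeps the first three vertices just listed, since they have $\xi_1\approx1$. By (∗) it removes $\{\beta,y_1,w_2\}$ and keeps $\{\beta,y_1,w_4\}$.

The vertices off the top now fall into four groups:

1. $\{y_1,z_1,w_2\}$, $\{y_3,w_2,z_2\}$, $\{y_1,y_3,w_2\}$;
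2. $\{\beta,y_1,y_3\}$, which lies at $\xi=(0,1/2)$;
3. $\{y_1,w_4,z_4\}$, $\{y_3,z_3,w_4\}$, $\{\beta,y_1,w_4\}$, $\{\beta,y_3,w_4\}$;
4. $\{y_1,w_1,z_1\}$, $\{y_3,z_2,w_3\}$.

The bottom is a thin triangle extending from $(0,1/2)$ to the side $w_4$. For the second pair of cuts, put $o$ in its interior with $\xi_2=0$.

For $y_2$ we have $f\approx\xi_2-1+\lambda$.

* Before tilting, $f$ is a positive multiple of $\lambda$ on the side $w_2$. So group 1 is removed.
* Group 2 is removed, since there $f\approx1/2$.
* Group 3 is kept, since there $\xi_2\approx-1$.
* As the first two tilts tend to zero, group 4 tends to the top vertices $\{\alpha,w_1,z_1\}$ and $\{\alpha,z_2,w_3\}$. There $f$ has fixed negative values. So group 4 is kept if those tilts were small enough.

The new vertices off the top are

$$\{y_1,y_2,z_1\},\ \{y_2,y_3,z_2\},\ \{y_2,w_2,z_2\},\ \{\beta,y_1,y_2\},\ \{\beta,y_2,y_3\}.$$

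For $y_4$ we have $f\approx-\xi_2-1+\lambda$. Before tilting, $f$ is a positive multiple of $\lambda$ on the side $w_4$, so group 3 is removed. All vertices on $z_1$ or $z_2$ have $\xi_2\approx1$ and are kept. By (∗), $\{\beta,y_2,y_3\}$ is removed and $\{\beta,y_1,y_2\}$ is kept.

These are exactly the cuts of Step 2.

*Step 3.* We first locate the vertices created at a crossing $v$. Each is either a vertex of the new $F_v$, or lies on an edge leaving $F_v$ within $O(\varepsilon)$ of a removed vertex. In the second case it is tight for $\alpha$ exactly when the removed vertex was.

The five successive versions of $F_v$ do not depend on the values of $\varepsilon$. Hence there is a number $\lambda_0>0$ such that, for all sufficiently small successive choices of these values, every vertex that meets the cluster of $v$ and avoids $\alpha$ has $\lambda\ge\lambda_0$. Moreover, the slack of $v$ at all vertices meeting its cluster can be made arbitrarily small.

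Now consider a midpoint $w$. Initially $F_w$ is a prism over a quadrilateral with sides $v,z,v',z'$. Before the bending, the sides $v$ and $v'$ are parallel. Choose $o$ interior to the bottom at that stage. If the bending is small, the line through $o$ parallel to either of these two sides still separates them strictly.

After Step 2, each vertex of $F_w$ meets exactly one of the clusters of $v$ and $v'$. It lies arbitrarily close to the corresponding lateral face of the original prism. Unless it is on the top, it has $\lambda\ge\lambda_0$. (These claims are trivial for the cluster of a boundary vertex.)

Before tilting, the function of the first cut is a positive multiple of $\lambda$ on the lateral face $v$. It is strictly negative on the lateral face $v'$. So, off the top, the cut removes exactly the vertices meeting the cluster of $v$.

An edge of $F_w$ that joins the two classes of vertices can be tight only for $w$ and for two of $\alpha,\beta,z,z'$. No vertex contains both $z$ and $z'$. Therefore the new vertices off the top are $\{\beta,w,y,z\}$, $\{\beta,w,y,z'\}$, and vertices close to the lateral face $v$.

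By the same reasoning, the second cut removes the vertices off the top that meet the cluster of $v'$, and it keeps those close to the lateral face $v$. By (∗) it removes $\{\beta,w,y,z\}$ and keeps $\{\beta,w,y,z'\}$. These are exactly the cuts of Step 3.

The small parameters are chosen in the following order: $t$, the bending, the tilts of Step 2, its values of $\varepsilon$, and then the parameters of Step 3. Each needs only to be small given the preceding choices. □

**THEOREM 2.** For every fixed $d\ge4$, the recognition problem in dimension $d$ is $\exists\mathbb R$-complete.

PROOF. Closedness can be checked in polynomial time, and Fact 1(i) then shows that the problem is in $\exists\mathbb R$. Hardness for $d=4$ follows from Fact 3 and Lemmas 6 and 7.

For $d>4$, replace $\Sigma$ by its combinatorial product with the cube of dimension $d-4$. A realization of $\Sigma$ gives a realization of the product. Conversely, a realization of the product has a four-dimensional face that realizes $\Sigma$. □

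## Conclusions

Orlin's question has an affirmative answer for nondegenerate programs with as few as four variables. New facial structures continue to appear until $\log A_{max}$ reaches $2^{\Theta(m)}$, and in fixed dimension no nondegenerate ones appear after that. In particular, the rounding theorem of Frank and Tardos has no analogue for the constraint matrix. In general, no matrix of polynomial size has the same feasible bases, even if the right hand side may be chosen anew.

These results do not bound the time needed to find an optimum, which is linear in $m$ for fixed $d$ (Megiddo [1984]). They show that a method which rounds $A$ to polynomially many bits must give up part of the facial structure.

We have not proved the topological form of universality. It remains to decide whether every open primary semialgebraic set is stably equivalent to the realization space of a simplicial 4-polytope. It would also be of interest to know whether Theorems 1 and 2 hold for the polars of neighborly 4-polytopes.
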